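# Attaining Locally Optimal Descent without Knowing the Gradient Norm or the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally optimal stepsize of Yehudai et al. (2023) decreases an $L$-smooth objective by at least $\|\nabla f\|^4/(2L(\|\nabla f\|^2+\sigma^2))$ per stochastic gradient, in expectation. It requires the true gradient norm and the noise variance, and its sampled version is only proved to reach $\|\nabla f\|^2\le\epsilon$ in $\tilde O(\epsilon^{-3})$ oracle calls. We give an algorithm that knows neither quantity and satisfies the cumulative descent inequality of the ideal stepsize, with the gradient norm and the variance both taken at the current iterate. It loses a universal constant factor and an additive term equal, up to logarithms, to the total variation of the variance along the run. The noise needs only a finite second moment. This inequality yields the optimal $O(\epsilon^{-2})$ complexity, and SGD violates it by a polynomial factor under every non-increasing schedule. A lower bound shows that no algorithm can tolerate more variation, up to logarithms.

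## 1 Introduction

The right stepsize for a stochastic gradient method depends on the ratio of signal to noise, and both change during training. Most convergence theory reduces the whole run to global constants and compares an algorithm with the best fixed stepsize. It therefore says little about whether a method speeds up in a steep or a quiet region.

Yehudai et al. (2023) proposed a local approach, GLyDER, which maximizes the decrease guaranteed by smoothness at each step. Their convergence theorem for the sampled stepsize (their Theorem 2.5) assumes an $M$-Lipschitz objective on $\mathbb R^d$ and noise bounded by $G$. It uses batches of order $\sigma^2M^2G^2\log(dT)/\epsilon^2$, for a total of $\tilde O(\epsilon^{-3})$ oracle calls. The ideal stepsize needs $O(\epsilon^{-2})$.

In this paper we recover both the rate of the ideal stepsize and the local inequality behind it. Our contributions are the following.

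- We give an algorithm that, knowing only $L$ among the problem parameters, satisfies
$$\mathbb E\sum_{\text{oracle calls}}\frac{\|\nabla f(x)\|^4}{\|\nabla f(x)\|^2+\sigma(x)^2}\le O(LR)+\tilde O(\mathbb EV).$$
Here $x$ is the queried point, $\sigma(x)^2$ is the variance there, $R$ is the initial suboptimality, and $V$ is the total variation of the variance (Theorem 2.3). For the ideal stepsize the right-hand side is $2LR$.
- For a uniform variance bound we obtain the complexity $O(LR\sigma^2/\epsilon^2)$ plus lower-order terms, with no dependence on $M$, $G$ or $d$ (Corollary 2.4).
- We prove that every algorithm can be forced to pay $\tilde\Omega(\sqrt{LR\cdot V})$ (Theorem 3.1). Up to logarithms, $V\approx LR$ is therefore the threshold for matching the ideal stepsize.

### 1.1 Related work

**Adaptive and parameter-free optimization.** AdaGrad-Norm adapts to an unknown noise level (Ward et al., 2020). Grid search matches the rate of tuned SGD up to logarithms, even without the value of $L$ (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026). Zhuang et al. (2019) learn the stepsize online and obtain a bound in terms of the average variance. All of these take the worst-case rate of a tuned fixed stepsize as the benchmark. Proposition 2.2 shows that a method can meet that benchmark and still be polynomially far from ours.

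**Local stepsizes and batch sizes.** Locally optimal stepsizes were studied earlier by Schaul et al. (2013). The norm test of Byrd et al. (2012) is the batch-size counterpart, and is analyzed with exact gradient norms and variances. The closest algorithm to ours is that of Jastrzębski (2026), which sets the batch size from past gradient norms and attains the optimal sample complexity. Its analysis uses a given global variance bound, and its variant with a locally estimated variance is tested only numerically. Doubling or halving a radius, with a potential of the form $f+r^2$, comes from stochastic trust-region and line-search methods (Blanchet et al., 2019; Paquette and Scheinberg, 2020).

**Non-stationary noise.** Zhang et al. (2022) study noise levels that depend only on the iteration number. They assume a known upper bound, bounded fourth moments and bounded total variation. They match an idealized schedule after each level is raised by about $T^{-1/9}$ times the upper bound. They leave iterate-dependent noise as an open problem, and our model includes it. The variation measure we use is theirs.

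**Estimation and lower-bound techniques.** Our noise estimator combines median-of-means amplification (Nemirovski and Yudin, 1983) with randomized multilevel telescoping (Rhee and Glynn, 2015). Dorfman and Levy (2022) used the latter to adapt to an unknown mixing time. Our lower bound modifies the chain function of Carmon et al. (2020) and the rarely informative oracle of Arjevani et al. (2023).

## 2 Locally Optimal Descent with Unknown Local Noise

We first state the inequality that we want to attain. We then explain how the noise is estimated, and present the algorithm and its guarantee.

**Problem formulation.** Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth, with $f(x_1)-\inf f\le R$. Iteration $t=1,\dots,T$ proceeds as follows.

1. The algorithm chooses a point $x_t$.
2. The oracle chooses a distribution $P_t$ with mean $\nabla f(x_t)$, and a number $\sigma_t$ with $\mathbb E_{g\sim P_t}\|g-\nabla f(x_t)\|^2\le\sigma_t^2$. Both may depend on $x_t$ and on the entire past. Neither is revealed.
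3. The algorithm draws independent samples from $P_t$. It decides their number $D_t$, with $1\le D_t<\infty$, and may use fresh randomness to do so.

The usual oracle is the case in which $P_t$ depends only on $x_t$. We write
$$\gamma_t=\|\nabla f(x_t)\|,\qquad V=\sigma_1^2+\sum_{t<T}|\sigma_{t+1}^2-\sigma_t^2| .$$
The letter $C$ denotes a universal constant that may change from line to line.

### 2.1 Deriving the Benchmark

Let $\psi(\gamma,\sigma)=\gamma^4/(\gamma^2+\sigma^2)$, with $\psi(0,0)=0$, and define
$$\mathcal C_T=\sum_{t=1}^T D_t\,\psi(\gamma_t,\sigma_t).$$
By the descent lemma, a step along one stochastic gradient with stepsize $\frac1L\cdot\frac{\gamma_t^2}{\gamma_t^2+\sigma_t^2}$ decreases $f$ by at least $\psi(\gamma_t,\sigma_t)/(2L)$ in expectation. Thus $\mathcal C_T/(2L)$ charges each oracle call the decrease that the ideal stepsize would guarantee with it. Summing these decreases gives the following.

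**Theorem 2.1** (Yehudai et al., 2023, proof of Theorem 2.4). *SGD with the ideal stepsize satisfies $\mathbb E\,\mathcal C_T\le 2LR$.*

This inequality implies the rate of tuned SGD. Tuned SGD itself does not satisfy it, even when the variance bound is constant and known.

**Proposition 2.2.** *Let $T\ge8$ and $1\ge\eta_1\ge\dots\ge\eta_T\ge0$. There is a problem with $L=1$, $R\le2$ and $\sigma_t\equiv1$ on which SGD with these stepsizes has $\mathbb E\,\mathcal C_T=\Omega(T^{1/3})$.*

The proof is in Appendix A.1.

### 2.2 Approximating the Local Noise Level

The algorithm keeps a radius $r$ that tracks the gradient norm, and takes steps of length about $r/L$. If $r\approx\gamma$, a batch of size $1+\sigma^2/r^2$ gives each sample the ideal weight, up to a constant.

The difficulty is that $\sigma$ can be invisible. Consider noise that equals $-z$ with probability $1-\theta$ and $z(1-\theta)/\theta$ otherwise. A batch much smaller than $1/\theta$ typically has error $-z$ and zero empirical variance. We deal with this in two ways.

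**Random inspections.** Occasionally the algorithm compares means of $N$ and $2N$ samples. It chooses $N$ with probability inversely proportional to its cost, so the expected overhead is a constant factor. A robust measure of the disagreement gives a *record* $v$, which is at most $C\sigma^2$ with high probability. Conversely, if the working batch is inaccurate, then some two consecutive sizes must disagree, since large batches converge to the gradient.

**Forgetting at the speed of progress.** A record $v$ requires the batch size to be at least $v/(r^2+H/\ell^5)$. Here $\ell=\Theta(\log T)$, and $H$ is the sum of the squared radii since the record was made. By the time a record allows a small batch again, enough descent has occurred to pay for rediscovering the noise. If the noise has really dropped, the obsolete record costs only $\tilde O(v)$.

### 2.3 The Algorithm

Let $T\ge2$ be a power of two, and let $p=2^{-10}$. Let $\ell$ be the smallest power of two that is at least $C_\star\log_2T$, where $C_\star$ is a sufficiently large universal constant. Write $H_{j,t}=\sum_{j<i<t}r_i^2$.

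**Algorithm 1.** *Input:* $x_1$, $L$, $T$, and any $r_0>0$.

Draw one $g\sim P_1$ and set $r_1=r_0+\|g\|$. For $t=1,\dots,T$, with all samples drawn from $P_t$:

1. **Batch size.** Let $n_t$ be $w_t(r_t)$ rounded up to a power of two, where
$$w_t(\rho)=\min\Big\{T,\ \max\Big\{1,\ \max_{1\le j<t}\frac{v_j}{\rho^2+H_{j,t}/\ell^5}\Big\}\Big\}.$$
2. **Step.** Let $g_t$ be the mean of $n_t$ samples. If $\|g_t\|\ge r_t$, set $x_{t+1}=x_t-\frac{r_t}{200L}\frac{g_t}{\|g_t\|}$. Otherwise set $x_{t+1}=x_t$.
3. **Classification.** If $n_t\ge\ell$, split the batch into $\ell$ equal groups. Call the iteration *up* if $\|g_t\|\ge r_t$, or if $n_t\ge\ell$ and at least half of the group means have norm above $\ell r_t$. Otherwise call it *down*. Set $\tilde r_t=2r_t$ if it is up, and $\tilde r_t=r_t/2$ if it is down.
4. **Inspection.** Select at most one $N\in\{1,2,4,\dots,T\}$, each with probability $\ell^{-2}\min\{1,n_t/N\}$. If none is selected, set $v_t=0$. Otherwise compute, $\ell$ times independently, the distance between a mean of $N$ fresh samples and a mean of $2N$ fresh samples. Let $d_t$ be the $p\ell$-th largest distance. Let $v_t$ be $2^{20}Nd_t^2$, rounded up to the set $\{0\}\cup\{2^i:i\in\mathbb Z\}$.
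5. **Radius.** Set $r_{t+1}^2=\max\{\tilde r_t^2,\ v_t/n_t,\ H_{0,t+1}/(\ell T)\}$.

**Theorem 2.3.** *Let $\Gamma=\log_2\big(T(2+LR/r_0^2)\big)$. Counting every sample that it draws, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T D_t\,\frac{\|\nabla f(x_t)\|^4}{\|\nabla f(x_t)\|^2+\sigma_t^2}\ \le\ C\big(LR+r_0^2+\Gamma^{10}\,\mathbb EV\big).$$

The proof is in Appendix A.2. We note three features of the bound.

- No logarithm multiplies $LR$. The input $r_0$ can be taken very small, since this affects only $\Gamma$.
- The algorithm never uses $\sigma_t$, so the bound holds for every valid sequence of variance bounds. For example, a constant bound gives $V=\sigma^2$, and any monotone sequence gives $V\le2\max_t\sigma_t^2$.
- It controls all accuracies at once. For every $\epsilon$, the right-hand side bounds $\mathbb E\sum_tD_t\frac{\epsilon^2}{\epsilon+\sigma_t^2}\mathbb 1\{\gamma_t^2\ge\epsilon\}$. The variances thus enter through a harmonic mean.

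To compare with Theorem 2.5 of Yehudai et al., treat the mean of $m$ oracle calls as one sample.

**Corollary 2.4.** *Suppose the oracle has variance at most $\sigma^2$ everywhere. Stop Algorithm 1 after $T$ samples, that is, $mT$ oracle calls. Let $\bar x$ be the point at which a uniformly chosen one of these samples was drawn. Then*
$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac AT+\frac{\sigma}{\sqrt m}\sqrt{\frac AT},\qquad A=C\Big(LR+r_0^2+\frac{\Gamma^{10}\sigma^2}{m}\Big).$$

*Proof.* Apply Theorem 2.3 with $\sigma_t^2=\sigma^2/m$, and let $z=\mathbb E\|\nabla f(\bar x)\|^2$. The function $z\mapsto z^2/(z+\sigma^2/m)$ is convex, so $z^2/(z+\sigma^2/m)\le A/T$ by Jensen's inequality. Solving for $z$ gives the claim. ∎

For $r_0^2\le LR$, this is their bound up to a constant as soon as $m\ge\Gamma^{10}\sigma^2/(LR)$. Their batch size grows like $\epsilon^{-2}$, and their bound is conditional on a concentration event.

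The choice $r_0^2=\epsilon$, $m=\lceil\epsilon^{-1/2}\rceil$ uses no problem parameters. With it, a budget of
$$O(LR\sigma^2/\epsilon^2)+\tilde O(\epsilon^{-3/2})$$
calls gives $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon$, where the second term hides a dependence on $LR$ and $\sigma$. The leading term is optimal up to a universal constant (Arjevani et al., 2023).

## 3 The Price of a Varying Noise Level

The next theorem shows that $V$ cannot be replaced by $\max_t\sigma_t^2$ in Theorem 2.3.

**Theorem 3.1.** *Let $K,\kappa\ge2$ be integers and let $T=K\kappa$. For every randomized algorithm there are a function and an oracle with*
$$LR\le CK\log^3T,\qquad \max_t\sigma_t^2\le C\kappa\log^3T,\qquad V\le CK\kappa^2\log^3T$$
*almost surely, on which $\mathbb E\,\mathcal C_T\ge K\kappa/8$. This holds even if the algorithm knows $L$, $R$, $K$ and $\kappa$.*

The proof is in Appendix B. In terms of the displayed bounds, $K\kappa=\tilde\Omega(\sqrt{LR\cdot V})$, whereas the ideal stepsize has $\mathbb E\,\mathcal C_T\le2LR$ on the same problem. So the ideal stepsize can be matched within a constant when $V$ is smaller than $LR$ by a polylogarithmic factor. It cannot be matched when $V$ may be larger than $LR$ by such a factor.

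## 4 Discussion and Future Work

The descent inequality of the locally optimal stepsize can be attained from samples alone, under finite variance. Several questions remain. When $V\gg LR$, there is a gap between the upper bound $\tilde O(V)$ and the lower bound $\tilde\Omega(\sqrt{LR\cdot V})$. Our algorithm needs $L$, adapts its batch size, and relies on identically distributed samples within an iteration. The constants and the power of the logarithm are large and not optimized, and we make no claim about practical performance.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- A. Attia, T. Koren (2024). How free is parameter-free stochastic optimization? arXiv:2402.03126.
- J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg (2019). Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS Journal on Optimization*.
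- R. Byrd, G. Chin, J. Nocedal, Y. Wu (2012). Sample size selection in optimization methods for machine learning. *Mathematical Programming*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- R. Dorfman, K. Y. Levy (2022). Adapting to mixing time in stochastic optimization with Markovian data. *ICML*.
- B. Jastrzębski (2026). A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818.
- A. Khaled, C. Jin (2024). Tuning-free stochastic optimization. arXiv:2402.07793.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- C. Paquette, K. Scheinberg (2020). A stochastic line search method with expected complexity analysis. *SIAM Journal on Optimization*.
- C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
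- T. Schaul, S. Zhang, Y. LeCun (2013). No more pesky learning rates. *ICML*.
- R. Ward, X. Wu, L. Bottou (2020). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR*.
- G. Yehudai, A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain (2023). Locally optimal descent for dynamic stepsize scheduling. arXiv:2311.13877.
- J. Zhang, H. Lin, S. Das, S. Sra, A. Jadbabaie (2022). Beyond worst-case analysis in stochastic approximation: moment estimation improves instance complexity. *ICML*. Earlier version: Stochastic optimization with non-stationary noise, arXiv:2006.04429.
- Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao (2026). Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888.
- Z. Zhuang, A. Cutkosky, F. Orabona (2019). Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. *ICML*.

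## A Proofs from Section 2

### A.1 Proof of Proposition 2.2

Let $\tau=\lceil T/2\rceil$, and suppose first that $\eta_\tau\ge T^{-1/3}$. Take $f(x)=x^2/2$, $x_1=1$ and standard Gaussian noise. Then $m_t=\mathbb Ex_t^2$ satisfies $m_{t+1}=(1-\eta_t)^2m_t+\eta_t^2$, so $m_t\ge\eta_t/2$ by induction. By Jensen's inequality, each $t\le\tau$ contributes at least $m_t^2/(m_t+1)\ge T^{-2/3}/6$.

Suppose now that $\eta_\tau<T^{-1/3}$. Take $f(x)=\cos x$ with exact gradients, for which $\sigma_t=1$ is a valid bound. The map $x_1\mapsto x_\tau$ is continuous and fixes $0$ and $\pi$, so some $x_1$ gives $x_\tau=\pi/2$. The next $\lfloor T^{1/3}\rfloor$ iterates are within distance $1$ of $\pi/2$. Each has $\gamma_t\ge1/2$ and contributes at least $1/20$. ∎

### A.2 Proof of Theorem 2.3

Assume $\mathbb EV<\infty$, set $\sigma_{T+1}=\sigma_T$, and let $H=\sum_{t=1}^Tr_t^2$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything before step 2 of iteration $t$, including $P_t$ and $\sigma_t$. When $t$ is fixed we drop it from subscripts and write $\nabla=\nabla f(x_t)$. We use $\sigma_t^2\le V$, $\gamma_1^2\le2LR$, and the following three facts.

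**(F1)** There are at most $\ell$ inspection sizes. Hence an inspection occurs with probability at most $1/\ell$, and it uses at most $3n_t$ samples in expectation. Apart from the initial sample, $\mathbb E_tD_t\le4n_t$.

**(F2)** The function $w_t(\rho)$ is non-increasing, $\rho^2w_t(\rho)$ is non-decreasing, and $w_{t+1}(\rho)\le\max\{w_t(\rho),v_t/\rho^2\}$. Since $v_t/r_{t+1}^2\le n_t$, we have $n_{t+1}\le4n_t$ always, and $n_{t+1}\le n_t$ after an up iteration.

**(F3)** Smoothness gives $|\gamma_{t+1}-\gamma_t|\le r_t/200$, so $\gamma_t\le\gamma_1+\sqrt{TH_{0,t}}$. For $t\ge2$ we also have $\ell Tr_t^2\ge H_{0,t}\ge r_0^2$. Therefore $\gamma_t/r_t\le\ell T(1+\gamma_1/r_0)\le2^{C\Gamma}$ for all $t$.

#### Records rarely exceed the variance

If $n_t\ge\ell$, let $e_t$ be the $p\ell$-th largest distance from a group mean to $\nabla f(x_t)$. Otherwise let $e_t=0$.

**Lemma A.1.** *There is a universal constant $C_0$ such that*
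$$O_t=(v_t-C_0\sigma_t^2)_++(n_te_t^2/\ell-C_0\sigma_t^2)_+$$
*satisfies $\mathbb E\sum_tO_t\le C\,\mathbb EV$. In particular, $\mathbb E\max_tv_t\le C\,\mathbb EV$.*

*Proof.* Let $Y$ be the $p\ell$-th largest of $\ell$ independent non-negative variables with means at most $\mu$, and let $z_0=2e/p$. Markov's inequality and a union bound give
$$\mathbb P(Y>z\mu)\le\binom{\ell}{p\ell}z^{-p\ell}\le\Big(\frac{z_0}{2z}\Big)^{p\ell}.$$
Integrating over $z\ge z_0$ gives $\mathbb E(Y-z_0\mu)_+\le z_0\mu2^{-p\ell}\le z_0\mu/T$.

Apply this to $Nd_t^2$ with $\mu=\frac32\sigma_t^2$, using $v_t\le2^{21}Nd_t^2$. Apply it also to $n_te_t^2/\ell$ with $\mu=\sigma_t^2$. We get $\mathbb E_tO_t\le C\sigma_t^2/T$, which sums to the first claim. The second follows from $v_t\le C_0V+O_t$. ∎

Since $H_{0,t+2}\le6H_{0,t+1}+v_t$, the lemma gives $\mathbb EH<\infty$. With (F3), this makes all the potentials below integrable.

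#### Inaccurate batches are paid for by progress

Call iteration $t$ an *alarm* if $v_t>2n_tr_t^2$. Set $Z_t=v_t/n_t$ at alarms, and $Z_t=0$ otherwise.

**Lemma A.2.** *On every run, $\sum_tZ_t\le4H/\ell^4+5\max_tv_t$.*

*Proof.* Alarms with $n_t=T$ contribute at most $\max_tv_t$. Fix $n<T$ and list the alarms with batch size $n$ in order. If $j<t$ are consecutive in this list and $v_t\le v_j$, then step 1 and the definition of an alarm give
$$\frac{H_{j,t}}{\ell^5}\ge\frac{v_j}{n}-r_t^2\ge\frac{v_j}{2n}.$$

Split the list into maximal runs of strictly increasing records. Records are powers of two, so each run sums to at most twice its last record. The display applies to the last record of every run except the final one, and the corresponding sums $H_{j,t}$ have disjoint ranges. So these alarms contribute at most $4H/\ell^5+2\max_tv_t/n$. Summing over the at most $\ell$ values of $n$ proves the lemma. ∎

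**Lemma A.3.** *There are numbers $b_t\le C\sigma_t/\sqrt{n_t}$, determined by $P_t$ and $n_t$, with the following properties.*

*(a) Let $G_t$ be the event that $\|g_t-\nabla\|\le b_t$, that no inspection occurs, and, if $n_t\ge\ell$, that fewer than half of the group means are farther than $\ell b_t$ from $\nabla$. Then $\mathbb P_t(G_t)\ge0.99$.*

*(b) The quantities $\beta_t=b_t^2\,\mathbb 1\{b_t>r_t/8\}$ satisfy $\mathbb E\sum_t\beta_t\le\frac C\ell\,\mathbb EH+C\ell^3\,\mathbb EV$.*

*Proof.* Fix $t$. Throughout, $N$ ranges over the powers of two $1,2,4,\dots$. Let $\bar g_N$ and $\bar g_{2N}$ be independent means of $N$ and $2N$ samples from $P_t$. Let $q_N$ be the least $q\ge0$ with $\mathbb P(\|\bar g_N-\bar g_{2N}\|>q)\le2p$. Then $\mathbb P(\|\bar g_N-\bar g_{2N}\|\ge q_N)\ge2p$, so $q_N\le C\sigma/\sqrt N$ by Markov's inequality. Define
$$b=6\sum_Nq_N\min\{1,N/n\}.$$
Since $\sum_N\min\{\sqrt{n/N},\sqrt{N/n}\}\le6$, we have $b\le C\sigma/\sqrt n$.

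(a) By Fubini's theorem there are points $a_N,a_N'$ with
$$\mathbb P(\|\bar g_N-a_N\|>q_N)\le2p,\qquad \mathbb P(\|\bar g_{2N}-a_N'\|>q_N)\le2p.$$
Any three events of probability at least $1-2p$ intersect. Hence $\|a_N-a_N'\|\le3q_N$ and $\|a_N'-a_{2N}\|\le q_N+q_{2N}$. Chebyshev's inequality gives $\|a_N-\nabla\|\le q_N+\sigma\sqrt{2/N}$, which tends to zero. Telescoping, we obtain for every power of two $m$ that
$$\mathbb P\Big(\|\bar g_m-\nabla\|>6\sum_{N\ge m}q_N\Big)\le2p.$$

The threshold here is at most $b$ for $m=n$, and at most $\ell b$ for $m=n/\ell$. By Markov's inequality, the condition on the groups fails with probability at most $4p$. Therefore $\mathbb P_t(G_t^c)\le6p+1/\ell\le0.01$.

(b) Call a size $N\le T$ *loud* if $2^{20}Nq_N^2>2nr^2$. The sizes $N\le T$ that are not loud contribute at most $36\sqrt2\cdot2^{-10}r\le r/16$ to $b$. The sizes $N>T$ contribute at most $C\sigma/\sqrt T$. So if $b>r/8$, the loud sizes and the sizes above $T$ account for at least half of $b$. By Cauchy–Schwarz and $\min\{1,N/n\}^2\le\min\{1,n/N\}\,N/n$,
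$$\beta_t\le C\ell\sum_{N\text{ loud}}\min\Big\{1,\frac nN\Big\}\frac{Nq_N^2}{n}+\frac{C\sigma^2}{T}.$$

In an inspection of size $N$, each of the $\ell$ distances is at least $q_N$ with probability at least $2p$. By Chebyshev's inequality, $d_t\ge q_N$ with probability at least $1/2$. If $N$ is loud, this outcome is an alarm with $Z_t\ge Nq_N^2/n$. The selection probabilities in step 4 therefore give
$$\beta_t\le C\ell^3\,\mathbb E_tZ_t+C\sigma_t^2/T.$$
Sum over $t$ and apply Lemmas A.2 and A.1. ∎

The constants in Lemmas A.1–A.3 do not depend on $C_\star$. We now divide the iterations into three cases:

- **(I)** $\gamma\ge\max\{2r,8b\}$.
- **(II)** $\gamma<2r$ and $b\le r/8$.
- **(III)** All others. Here $r<8b$, $\gamma<16b$ and $\beta_t=b^2$.

**Lemma A.4.** $\mathbb EH+\mathbb E\sum_t\beta_t\le C(LR+r_0^2+\ell^3\,\mathbb EV)$.

*Proof.* Define
$$\Phi_t=200L(f(x_t)-\inf f)+\frac{r_t^2}{8},\qquad \Delta=\Phi_{t+1}-\Phi_t-Z_t-\frac{H_{0,t+1}}{\ell T}.$$
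Step 5 gives $r_{t+1}^2\le4r^2+Z_t+H_{0,t+1}/(\ell T)$. Together with the descent lemma, this yields:

- $\Delta\le-r\langle\nabla,u\rangle+r^2/2$ if the algorithm moves, where $u=g_t/\|g_t\|$;
- $\Delta\le r\gamma+r^2/2$ always.

In a down iteration without an inspection, step 5 gives $\Delta\le-3r^2/32$. Also, if the algorithm moves on $G_t$, then $\langle\nabla,u\rangle\ge\|g_t\|-b$.

*Case (I).* On $G_t$ we have $\|g_t\|\ge7\gamma/8\ge r$, so the algorithm moves and $\langle\nabla,u\rangle\ge3\gamma/4$. Thus $\Delta\le-r\gamma/2$ on $G_t$, and $\Delta\le5r\gamma/4$ off it. Hence $\mathbb E_t\Delta\le-r^2/20$.

*Case (II).* If the algorithm moves on $G_t$, then $\langle\nabla,u\rangle\ge7r/8$ and $\Delta\le-3r^2/8$. If it does not move on $G_t$, the iteration is down: when $n\ge\ell$, more than half of the group means have norm at most $2r+\ell r/8\le\ell r$. Thus $\Delta\le-3r^2/32$ on $G_t$, and $\Delta\le5r^2/2$ off it. Again $\mathbb E_t\Delta\le-r^2/20$.

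*Case (III).* Here $\Delta\le r\gamma+r^2/2\le-r^2/20+C\beta_t$.

Summing over $t$ and using Lemmas A.1–A.3,
$$\frac{\mathbb EH}{20}\le\mathbb E\Phi_1+\frac C\ell\,\mathbb EH+C\ell^3\,\mathbb EV,$$
with $C$ independent of $C_\star$. For $C_\star$ large we have $C/\ell\le1/40$. Finally, $\mathbb E\Phi_1\le C(LR+r_0^2+\mathbb EV)$. This bounds $\mathbb EH$, and Lemma A.3(b) then bounds $\mathbb E\sum_t\beta_t$. ∎

#### Oversized batches are paid for by variation

For a sufficiently large universal constant $C_1$, define
$$S_t=(n_tr_t^2-8C_0\sigma_t^2)_+\,\mathbb 1\{n_t>1\},\qquad X_t=\big(n_t\gamma_t^2-C_1\ell^2(\gamma_t^2+\sigma_t^2)\big)_+ .$$

**Lemma A.5.** $\mathbb E\sum_tS_t\le C\ell^6\,\mathbb EV$ *and* $\mathbb E\sum_tX_t\le C\Gamma^9\,\mathbb EV$.

*Proof.* Assign each $t$ with $S_t>0$ to an index $j$ that attains the inner maximum in $w_t(r_t)$. This $j$ is the latest index before $t$ whose record has the value $v_j$. Rounding at most doubles $w_t(r_t)$, and $w_t(r_t)>1$. Hence
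$$S_t\le n_tr_t^2\le\frac{2v_jr_t^2}{r_t^2+H_{j,t}/\ell^5}\le2\ell^5v_j\,\frac{r_t^2}{H_{j,t+1}},\qquad v_j>4C_0\sigma_t^2,\qquad H_{j,t}<\ell^5v_j .$$

Fix $j$ and sum $r_t^2/H_{j,t+1}$ over all $t>j$ with $H_{j,t}<\ell^5v_j$. The first and last terms are at most $1$, and every other term is at most $\ln(H_{j,t+1}/H_{j,t})$. Since $H_{j,j+2}=r_{j+1}^2\ge v_j/T$, the sum is at most $2+\ln(\ell^5T)$. So the iterations assigned to $j$ contribute at most $C\ell^6v_j$ to $\sum_tS_t$.

It remains to sum $v_j$ over the indices $j$ that receive an assignment. If $v_j>2C_0\sigma_j^2$, then $v_j\le2O_j$. Otherwise, between $j$ and an iteration assigned to it, the sequence $(\sigma_i^2)$ crosses the interval $[v_j/(4C_0),\,v_j/(2C_0)]$ downward. Equal records give crossings during disjoint periods, because the latest index is always used. Unequal records give intervals with disjoint interiors. The total length of these crossings is thus at most $V$, and these records sum to at most $4C_0V$. Lemma A.1 now gives the first claim.

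For the second claim, $X_t=0$ if $n_t<4\ell$. If $n_t\ge4\ell$ and $\gamma_t\le2r_t$, then $X_t\le4S_t$.

In the remaining case, let $j<t$ be the last down iteration. It exists by (F2), since $n_1=1$, and $n_j\ge n_t/4\ge\ell$. The algorithm does not move at $j$, and the radius at least doubles at every iteration strictly between $j$ and $t$. Hence
$$|\gamma_t-\gamma_j|\le r_t\le\gamma_t/2,\qquad 2^{t-j-2}r_j\le r_t\le\gamma_j .$$
So $\gamma_t\le2\gamma_j$, and (F3) gives $t-j\le C\Gamma$.

Since $j$ is down, more than half of its group means have norm at most $\ell r_j$. Therefore $\gamma_j\le\ell r_j+e_j$, and
$$n_t\gamma_t^2\le16n_j\gamma_j^2\le32(\ell^2n_jr_j^2+n_je_j^2)\le C\ell^2(\sigma_j^2+S_j+O_j).$$
For $C_1$ large this gives
$$X_t\le C\ell^2\Big(S_j+O_j+\sum_{j\le i<t}|\sigma_{i+1}^2-\sigma_i^2|\Big).$$
As $t$ varies, each term on the right is counted at most $C\Gamma$ times. The second claim now follows from the first and Lemma A.1. ∎

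#### Completing the proof

Let $c_t=n_t\psi(\gamma_t,\sigma_t)$. By (F1), $\mathbb E\,\mathcal C_T\le2LR+4\,\mathbb E\sum_tc_t$. To bound this sum we use a potential that measures the cost of raising the radius to the gradient norm:
$$U_t=\psi(\gamma_t,\sigma_t)\int_{r_t}^\infty w_t(\rho)\min\Big\{1,\frac{\gamma_t}{\rho}\Big\}\frac{d\rho}{\rho}.$$
Let $I(z)=z$ for $z\le1$ and $I(z)=1+\ln z$ for $z>1$. The integral is at most $n_tI(\gamma_t/r_t)$. Note that $I(z)\le z$, and that $I(\gamma_t/r_t)\le C\Gamma$ by (F3).

Let $U'_{t+1}$ be $U_{t+1}$ with $\sigma_t$ in place of $\sigma_{t+1}$. We claim that
$$\mathbb E_tU'_{t+1}-U_t\le-\frac{c_t}{12}+C(r_t^2+S_t+\beta_t).\tag{1}$$

*Suppose $\gamma<2r$.* Then $\gamma_{t+1}\le3r$, $r_{t+1}\ge r/2$ and $n_{t+1}\le4n$. So both $c_t$ and $U'_{t+1}$ are at most $Cnr^4/(r^2+\sigma^2)$. Since $nr^2\le r^2+8C_0\sigma^2+S_t$, this is at most $C(r^2+S_t)$, and (1) follows.

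*Suppose $\gamma\ge2r$.* We pass from $U_t$ to $U'_{t+1}$ by three changes.

1. Change the lower limit to $r_{t+1}$. By (F2), $w_t(\rho)\le nr^2/\rho^2$ for $\rho\le r$, and $w_t(\rho)\ge nr^2/(2\rho^2)$ for $\rho\ge r$. Integrating over $[r/2,r]$ shows that this change adds at most $3c_t/2$. Integrating over $[r,2r]$ shows that in an up iteration it removes at least $3c_t/16$.
2. Change $w_t$ to $w_{t+1}$. This adds at most $\psi(\gamma,\sigma)\,v_t/(2r_{t+1}^2)\le c_t/2$, and adds nothing if there is no inspection. The value is now at most $c_t(\gamma/r+2)\le2c_t\gamma/r$.
3. Change $\gamma$ to $\gamma_{t+1}$. By (F3), this multiplies the value by at most $(1+\frac{r}{200\gamma})^5\le1+\frac{6r}{200\gamma}$. So it adds at most $c_t/16$.

Thus $U'_{t+1}-U_t\le3c_t$ always. In case (I), on $G_t$ the iteration is up and has no inspection, so $U'_{t+1}-U_t\le-c_t/8$. Since $\mathbb P_t(G_t)\ge0.99$, inequality (1) follows. In case (III) we have $b>0$, hence $\sigma>0$, and
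$$c_t\le\frac{n(16b)^4}{\sigma^2}\le Cb^2=C\beta_t,$$
by $b\le C\sigma/\sqrt n$. This also gives (1).

Next we account for the change of variance. If $\sigma_{t+1}\ge\sigma_t$, then $U_{t+1}\le U'_{t+1}$. Otherwise let $\delta_t=\sigma_t^2-\sigma_{t+1}^2$. Then
$$n_{t+1}\big(\psi(\gamma_{t+1},\sigma_{t+1})-\psi(\gamma_{t+1},\sigma_t)\big)\le\frac{n_{t+1}\gamma_{t+1}^2\,\delta_t}{\gamma_{t+1}^2+\sigma_t^2}\le C_1\ell^2\delta_t+X_{t+1}.$$
Multiplying by $I(\gamma_{t+1}/r_{t+1})\le C\Gamma$ and using Lemma A.5,
$$\mathbb E\sum_t(U_{t+1}-U'_{t+1})\le C\Gamma^{10}\,\mathbb EV.\tag{2}$$

Finally, $U_1\le\gamma_1^2I(\gamma_1/r_1)$. Chebyshev's inequality gives $\gamma_1^2\,\mathbb P(r_1<\gamma_1/2)\le4\,\mathbb E\sigma_1^2$. Hence $\mathbb EU_1\le4LR+C\Gamma\,\mathbb EV$.

Sum (1) over $t$, add (2), and use $U_{T+1}\ge0$ together with Lemmas A.4 and A.5. This gives $\mathbb E\sum_tc_t\le C(LR+r_0^2+\Gamma^{10}\,\mathbb EV)$. ∎

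## B Proof from Section 3

### B.1 Proof of Theorem 3.1

**The function.** Let $w$ be the least positive integer with $2^w\ge16Tw(2K+1)$, so that $w=O(\log T)$. Set $d=w(2K+1)$. Fix three functions on $\mathbb R$:

- a smooth non-decreasing $a$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a smooth, non-negative, non-decreasing $\phi$, with $\phi'\ge1$ on $[-2,1]$ and $\phi'=0$ outside $[-3,2]$;
- $h(z)=(|z|-1)_+^2$.

In this proof, subscripts of $x$ and $y$ denote coordinates. Draw $\omega$ uniformly from $\{\pm1\}^d$ and write $y_i=\omega_ix_i$. For $s\le d$, let
$$f^s(x)=\sum_{i=1}^dh(x_i)-\sum_{i=1}^s\phi(y_i)\prod_{\max\{1,i-w\}\le l<i}a(y_l).$$
This function depends only on $\omega_{\le s}$. The objective is $f=f^d$, and the starting point is $0$.

Each term of the second sum involves at most $w+1$ coordinates. It is bounded, as are its first and second partial derivatives. Each coordinate appears in at most $w+1$ terms. Hence $L=O(w^2)$ and $R=O(d)$, so $LR=O(Kw^3)$. Also, each term has gradient norm $O(\sqrt w)$.

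If $i$ is the first index with $y_i<1$, then $\partial f/\partial y_i\le h'(y_i)-\phi'(y_i)\le-1$. In particular, $\|\nabla f(x)\|\ge1$ whenever some $y_l\le0$.

**The oracle.** Attach to each sample an independent Bernoulli$(1/\kappa)$ coin $B$, and call the sample a *spike* if $B=1$. At the start of an iteration, let $s$ be $w$ times the number of earlier iterations that contained a spike. Call the query $x$ *lucky* if $y_l>0$ for $w$ consecutive indices in $\{s+1,\dots,d\}$.

If $s+w>d$ or $x$ is lucky, the oracle returns exact gradients. Otherwise every term with $i>s+w$ has zero gradient at $x$, so $\nabla f(x)=\nabla f^{s+w}(x)$.

In that case, let $u$ be the value of $\nabla f^{s+1}(x)$ when $\omega_{s+1}$ is replaced by the constant $-\operatorname{sign}(x_{s+1})$, with $\operatorname{sign}(0)=1$. This vector depends only on $x$ and $\omega_{\le s}$. The oracle returns
$$u+\kappa B\big(\nabla f^{s+w}(x)-u\big).\tag{3}$$
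This is unbiased, and we let $\sigma_t^2$ be its exact variance. The two vectors in the parentheses differ by the gradients of at most $w+1$ terms. So $\sigma_t^2=O(\kappa w^3)$ and $V=O(T\kappa w^3)$, as required.

If $\omega_{s+1}=-\operatorname{sign}(x_{s+1})$, then $y_{s+1}\le0$, and the terms $s+2,\dots,s+w$ have zero gradient. Then $u=\nabla f(x)$, $\sigma_t=0$ and $\gamma_t\ge1$. Every sample of such an iteration adds at least $1$ to $\mathcal C_T$.

**The cost.** Consider a modified game that answers by (3) even at lucky queries, and that stops when $s+w>d$. Until it stops or a lucky query is made, it coincides with the real game. Call a sample *blind* if no earlier sample of its iteration is a spike. Each iteration starts with a blind sample, and each iteration with a spike contains exactly one blind spike.

Fix $k\le T$ and a value of $s$ with $s+w\le d$. In the modified game, consider the event that the $k$-th blind sample is drawn with this value of $s$. This event and the corresponding query are determined by the coins, the algorithm's randomness and $\omega_{\le s}$. Given these, $\omega_{>s}$ is uniform. So the query is lucky with conditional probability at most $d2^{-w}$, and $\omega_{s+1}=-\operatorname{sign}(x_{s+1})$ with conditional probability $1/2$.

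It follows that some query among the first $T$ blind samples is lucky with probability at most $Td2^{-w}\le1/16$. By Markov's inequality, these samples contain more than $2K$ spikes with probability at most $1/2$. Outside these two events, the $k$-th blind sample is drawn within the first $T$ iterations and has $s+w\le d$.

Therefore, in the real game, the $k$-th blind sample adds at least $1$ to $\mathcal C_T$ with probability at least
$$\frac12\Big(\frac12-\frac1{16}\Big)-\frac1{16}\ge\frac18 .$$
Summing over $k\le T$ gives $\mathbb E\,\mathcal C_T\ge T/8$ on average over $\omega$, and hence for some fixed $\omega$. ∎
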